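# Optimal Round Complexity of Growing a Network by Exact, Irrevocable Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many parallel rounds are needed to grow a preferential attachment tree with $N$ nodes and kernel $k^\alpha$. Each node must follow the growth rule exactly, sees only older nodes, and reveals nothing until it irrevocably announces its choice. Under these rules the optimal number of rounds is $\Theta(N)$ for $\alpha<0$, one for $\alpha=0$, $(A+o(1))\ln N$ for $0<\alpha\le1$, and bounded in probability for $\alpha>1$. The coefficient $A$ is found exactly, and the ghost-node algorithm of Machta and Machta attains it. It is nonanalytic at an exponent $\alpha_*\approx0.61$ inside the sublinear phase. For $\alpha<0$, allowing nodes to revise their choices reduces the number of rounds to $O(\log N)$. The lower bounds are unconditional for these protocols, but do not apply to general parallel computers.

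## I. Introduction

The subject of this paper is the amount of waiting that a growth rule imposes on the nodes of a network. In preferential attachment models [1–3], each new node links to an older node with probability proportional to a power $\alpha$ of its degree. Taken literally, the rule makes every node wait for all of its predecessors.

Machta and Machta [4] observed that most of this waiting can be avoided. In their algorithm for $0\le\alpha\le1$, an undecided node is parked at a "ghost" node until lower bounds on the attachment probabilities allow it to decide. A mean-field argument and simulations gave a running time of about $\ln N/\ln[1/(1-2^{-\alpha})]$. For $\alpha>1$ they gave an algorithm with a small error probability and argued that it takes a constant number of steps. For $\alpha<0$ they found their method inefficient. Lacking lower bounds, they described the transition in complexity at $\alpha=1$ as tentative.

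Is the ghost node the best possible way to wait? There is much room for improvement. Nodes could use other bounds, decide in another order, or share all of their information once they have decided. They could also draw inferences from silence, since the fact that a node has not yet decided may reveal what it will decide.

We show that none of this helps at leading order for $0<\alpha\le1$, as long as the growth rule is obeyed exactly and undecided nodes reveal nothing. The optimal coefficient of $\ln N$ differs from the mean-field estimate, and it has a second transition at $\alpha_*\approx0.61$. For $\alpha>1$, inference from silence does help, and it yields an error-free protocol with a bounded number of rounds. For $\alpha<0$, every protocol of this kind needs linearly many rounds. Within this class, therefore, the transition at $\alpha=1$ is a theorem and there is a much larger one at $\alpha=0$.

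Other work on parallel generation of these networks has concentrated on upper bounds. Alam, Khan and Marathe [5] bounded the dependency chains of the linear copying rule by $O(\log N)$. Allendorf *et al.* [6] gave an algorithm for nonlinear kernels with expected time $O((\sqrt N+N/P)\log P)$ on $P$ processors. Deciding a variable from lower bounds on its conditional probabilities is also a standard device in perfect simulation [7]. At $\alpha=1$, the running time of the ghost algorithm is a variant of the height of a random recursive tree [8], and two-branch formulas like ours are familiar from the freezing of traveling fronts [9]. For masked diffusion models there are lower bounds on unmasking schedules [10] and separations due to revision [11]. The main new ingredient here is a lower bound with the sharp constant that holds against all protocols in the class.

Section II defines the networks, and Sec. III defines protocols and states the results. The algorithms are described in Sec. IV and analyzed in Sec. V. Section VI proves the lower bounds, Sec. VII locates the second transition, and Sec. VIII is a discussion.

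## II. Growing Network Models

The nodes are $0,1,\dots,N$. A *history* $x$ assigns a parent $x_t<t$ to each node $t\ge1$. The degree $k_n(t)$ is one plus the number of children of $n$ among the nodes older than $t$. A *leaf* is a node of degree one. With $F(k)=k^\alpha$, the random history $X$ is defined by letting $t$ choose $n<t$ with probability

$$\pi_n(t)=\frac{F(k_n(t))}{Z(t)},\qquad Z(t)=\sum_{n<t}F(k_n(t)). \tag{1}$$

We write $\pi_n(t;x)$ when the history needs to be specified. The degrees at time $t$ sum to $2t-1$. The exponent $\alpha$ is fixed, and "w.h.p." means with probability tending to one as $N\to\infty$.

For $0<\alpha\le1$, define $\mu$, $c$ and $p$ by

$$\sum_{k\ge1}P_k=1,\quad P_k=\prod_{j=1}^k\frac{F(j)}{\mu+F(j)},\qquad c=2^\alpha-1,\qquad p=\frac c\mu. \tag{2}$$

We use two published results.

First, for $0<\alpha<1$ the fraction of nodes of degree $k$ converges almost surely to $\mu P_k/F(k)$ [12, Theorem 2(a)]. Nodes of degree above $K$ contribute at most $2K^{\alpha-1}t$ to $Z(t)$. Hence, writing $N_1(t)$ for the number of leaves,

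$$Z(t)/t\to\mu>1,\qquad N_1(t)/t\to\mu/(\mu+1)\qquad\text{almost surely}. \tag{3}$$

At $\alpha=1$ we have $Z(t)=2t-1$, $\mu=2$ and $p=1/2$.

Second, for $\alpha>1$ the limiting tree almost surely has exactly one node of infinite degree, the gel node, and deleting it leaves components of bounded size [13, Theorem 1.2]. It follows that, with probability tending to one as $M\to\infty$, there is a node $z<M$ such that

$$k_z(t)\ge t/M\quad\text{and}\quad k_n(t)\le M\ \ (n\ne z)\qquad\text{for all }t>z. \tag{4}$$

## III. Protocols and Depth

Each node $t\ge1$ has its own independent random seed $U_t$. A *protocol* proceeds in rounds $1,2,\dots$. In each round, a node that has not yet spoken examines its seed and the time-stamped announcements made by older nodes in earlier rounds. It then either stays silent or announces its parent $X_t$. An announcement is final and may carry any finite message.

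Every node must announce eventually, with probability one. We write $R_t$ for the round in which $t$ announces and $T=\max_tR_t$ for the number of rounds. As in the step counts of Ref. [4], computation within a round is free.

Let $\mathcal F_t$ be the $\sigma$-field generated by $U_1,\dots,U_t$. The protocol is *exact* if

$$\Pr(X_t=n\mid\mathcal F_{t-1})=\pi_n(t;X)\qquad\text{for all }n<t. \tag{5}$$

Thus each node makes its own random choice according to Eq. (1). A node is *$S$-silent* if $R_t>S$. The *$S$-record* is the list of announcements made in the first $S$ rounds.

Define

$$A(p)=\begin{cases}1/\ln(1/p),&0<p\le1/e,\\ ep,&p\ge1/e.\end{cases} \tag{6}$$

**Theorem 1.** In the following statements, the protocol in a lower bound may depend arbitrarily on $N$.

(a) If $\alpha<0$, there is a $\delta>0$ such that every exact protocol has $T\ge\delta N$ w.h.p. Sequential growth takes $N$ rounds.

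(b) If $\alpha=0$, one round suffices.

(c) If $0<\alpha\le1$ and $\epsilon>0$, every exact protocol has $T\ge(A(p)-\epsilon)\ln N$ w.h.p. The ghost algorithm is an exact protocol with $T\le(A(p)+\epsilon)\ln N$ w.h.p.

(d) If $\alpha>1$, there is an exact protocol with $\sup_N\Pr(T>S)\to0$ as $S\to\infty$. Every exact protocol has $T\ge\lceil1/(\alpha-1)\rceil-1$ w.h.p.

**Proposition 2.** The parameter $p$ is a smooth, strictly increasing function of $\alpha\in(0,1)$. It equals $1/e$ at a unique point $\alpha_*$.

**Proposition 3.** If $\alpha<0$ and nodes may revise their announcements, an exact sample can be produced in $O(\log N)$ rounds w.h.p.

Solving Eq. (2) numerically gives $\alpha_*\approx0.61$. The second derivative of the coefficient jumps there. At $\alpha=1/2$ the coefficient is about $0.86$, against the mean-field value $0.81$. At $\alpha=1$ it is $e/2\approx1.36$, against $1/\ln2\approx1.44$.

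Theorem 1 also applies to sequential generators in which each node uses its own randomness to consult, adaptively, the finished results of some older nodes. If every node announces as soon as it can, $T$ is the number of nodes in the longest chain of consultations. Thus every generator of this kind for the Barabási–Albert tree that satisfies Eq. (5) has a chain of length at least $(e/2-o(1))\ln N$ w.h.p.

## IV. Parallel Algorithms for Growing Network Models

### A. Choosing in stages

We recall the strategy of Ref. [4]. Suppose that $0=q^0(t)\le q^1(t)\le\cdots$ are subprobability vectors. Suppose also that $q^{S+1}(t)$ is computed from the $S$-record of the older nodes and equals $\pi(t)$ once none of them is silent. In round $S+1$, a silent node $t$ announces $n$ with probability

$$\frac{q_n^{S+1}(t)-q_n^S(t)}{1-\sum_mq_m^S(t)}.$$

Then $\Pr(X_t=n,\,R_t\le S\mid\mathcal F_{t-1})=q^S_n(t)$, so the protocol is exact. The oldest silent node always announces, so $R_t\le t$.

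Let $k_n^S(t)$ be the degree of $n$ at time $t$ counting only links in the $S$-record. Let $g_S(t)$ be the number of $S$-silent nodes older than $t$.

### B. Linear and sublinear kernels

Apart from its treatment of node 1, the ghost algorithm is the choice

$$q_n^{S+1}(t)=\frac{F(k_n^S(t))}{c\,g_S(t)+\sum_mF(k_m^S(t))}.$$

A link adds at most $c$ to the total weight. The denominator is therefore nonincreasing in $S$ and at least $Z(t)$. Hence the protocol is exact, and

$$\Pr(R_t>S+1\mid\mathcal F_{t-1})\le c\,g_S(t)/Z(t). \tag{7}$$

At $\alpha=0$ we have $c=0$, which gives Theorem 1(b).

### C. Superlinear kernels

We remove the error from the gel-node algorithm of Ref. [4]. With $K=\max_nk_n^S(t)$, put

$$Z_S^*(t)=\sum_nF(k_n^S(t))+F(K+g_S(t))-F(K),\qquad q_n^{S+1}(t)=\frac{F(k_n^S(t))}{Z_S^*(t)}.$$

By convexity, $Z_S^*(t)$ is the largest total weight obtainable by distributing $g_S(t)$ further links among the nodes. It is thus nonincreasing in $S$, and the staged rule applies.

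We add a shortcut. Let $s_0$ be the oldest $(S-1)$-silent node. A node $t>s_0$ *sees a quiet round $S$* if some node $z<s_0$ has both of these properties:

- $k_z(s_0)>k_n^S(t)$ for all $n\ne z$;
- every announcement made in round $S$ by a node older than $t$ named $z$.

Node $t$ can check these conditions from the $S$-record. If they hold and $t$ is still silent, it announces $z$ in round $S+1$.

To verify exactness, let $S$ be the first quiet round seen by $t$. Node $s_0$ announces in round $S$. Every $S$-silent node older than $t$ therefore lies after $s_0$, sees the same quiet round, and announces $z$. So the true history before $t$ is the $(S-1)$-record with all missing links attached to $z$. Its total weight is $Z_{S-1}^*(t)$, which gives $\pi_n(t)=q_n^S(t)$ for all $n\ne z$. All remaining probability belongs to $z$, as the shortcut prescribes.

### D. Negative exponents with revision

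For Proposition 3 we use fixed-point iteration with shared noise, as in predictive sampling [14]. Let $\xi_{t,n}$ be independent exponential variables of mean one, and let $U_t=(\xi_{t,n})_{n<t}$. Define $\Phi_t(x)$ to be the $n<t$ that minimizes $\xi_{t,n}/F(k_n(t;x))$.

The recursion $X_t=\Phi_t(X)$ has a unique solution, and its law is given by Eq. (1). Starting from any fixed history $X^0$, let node $t$ announce $X_t^{S+1}=\Phi_t(X^S)$ in round $S+1$. Stop when a round changes nothing. The output is then $X$.

## V. Efficiency of the Algorithms

All three analyses count chains of dependence.

**Lemma 4.** Let $I_S(t)$ be $\mathcal F_t$-measurable indicators and put $D_S(t)=\sum_{s<t}I_S(s)$. Suppose that
$$\Pr(I_{S+1}(t)=1\mid\mathcal F_{t-1})\le\beta_tD_S(t).$$

(a) If $\beta_t=p/t$ for some $p>0$ and $S\ge(A(p)+\epsilon)\ln N$, then $D_S(N+1)=0$ w.h.p.

(b) If $\beta_t=Ct^{-\alpha}$ with $\alpha>1$, then $\mathbf E D_S(\infty)\to0$ as $S\to\infty$.

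*Proof.* For $\lambda\ge1$ we have $\sum_{s<t}s^{\lambda-1}\le t^\lambda/\lambda$. In case (a), induction on $S$ therefore gives $\mathbf ED_S(t)\le t^\lambda(p/\lambda)^S$. Take $\lambda=\max(1,ep)$.

In case (b), iterating the hypothesis gives

$$\mathbf ED_S(\infty)\le\sum_{s\ge1}\frac1{S!}\Big(\sum_{t>s}\beta_t\Big)^S\le\frac1{S!}\Big(\frac C{\alpha-1}\Big)^S\sum_{s\ge1}s^{-(\alpha-1)S},$$

which tends to zero. ∎

### A. The ghost algorithm

Fix $\mu'<\mu$. By Eq. (3), the event that $Z(s)\ge\mu's$ for all $s\ge t_0$ has probability as close to one as we wish when $t_0$ is large.

Let $I_S(t)$ indicate that $R_t>t_0+S$ and that $Z(s)\ge\mu's$ for all $t_0\le s\le t$. It vanishes for $t\le t_0$, because $R_t\le t$. By Eq. (7), Lemma 4(a) applies with parameter $c/\mu'$. Since $A$ is continuous, the upper bound in Theorem 1(c) follows.

### B. The superlinear protocol

Fix $M$ and $z<M$, and put $t_0=M^2+1$. Let $\mathcal G_t\in\mathcal F_{t-1}$ be the event that the inequalities (4) hold at all times up to $t$. Let $I_S(t)$ indicate that $\mathcal G_t$ holds, $R_t>t_0+S$ and $X_t\ne z$.

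Take $t>t_0$ and work on $\mathcal G_t$. Write $D=D_S(t)$, $k_n^-=k_n^{t_0+S}(t)$ and $Z^*=Z^*_{t_0+S}(t)$. All nodes up to $t_0$ have announced, so $k_z^->M$ and $z$ has the largest recorded degree. Thus $Z^*$ is the total weight obtained from $X$ by moving $D$ links to $z$. It follows that

$$0\le Z^*-Z\le\alpha t^{\alpha-1}D,\qquad\sum_{n\ne z}[F(k_n)-F(k_n^-)]\le\alpha M^{\alpha-1}D,\qquad Z\ge(t/M)^\alpha.$$

The conditional probability that $I_{S+1}(t)=1$ is therefore at most

$$\sum_{n\ne z}\Big[\frac{F(k_n)}Z-\frac{F(k_n^-)}{Z^*}\Big]\le\frac{\alpha M^{\alpha-1}D}Z+tM^\alpha\,\frac{Z^*-Z}{Z^2}\le C\,t^{-\alpha}D,$$

where $C$ depends only on $M$ and $\alpha$. Lemma 4(b) applies.

If Eq. (4) holds and $D_S(N+1)=0$, then every remaining node sees a quiet round $t_0+S+1$. Hence $T\le t_0+S+2$. Sum over $z<M$, let $S\to\infty$, and then let $M\to\infty$. This proves the upper bound in Theorem 1(d).

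### C. Iteration with revision

Consider two weight vectors $w,w'$ used with the same exponential variables. Both select $n$ with probability

$$\Big[\sum_m\max\Big(\frac{w_m}{w_n},\frac{w'_m}{w'_n}\Big)\Big]^{-1}\ge\frac{\min(w_n,w'_n)}{\sum_m\max(w_m,w'_m)}.$$

They therefore select different nodes with probability at most $\|w-w'\|_1/\|w\|_1$.

For $\alpha<0$, moving one link changes the weight vector by at most $2$ in this norm. Jensen's inequality gives $Z(t)\ge2^\alpha t$. Lemma 4(a) thus applies to the indicators of $X_t^S\ne X_t$, with parameter $2^{1-\alpha}$. This proves Proposition 3.

## VI. Lower Bounds

The obstacle to a lower bound is that a silent node need not be undetermined. We must show that certain alternative histories remain consistent with everything announced so far, whatever the protocol does.

### A. Plausible histories

Fix an exact protocol. A *run* lists the announcement, including its round, of every node in an initial segment. There are countably many runs, and we call a run *possible* if it has positive probability. The actual run is almost surely possible.

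Given the actual run, a history $x$ is *$S$-plausible* if some possible run has parents $x$ and the same $S$-record as the actual run. Every history is $0$-plausible, because all probabilities in Eq. (1) are positive.

The behavior of node $t$ in the first $S+1$ rounds depends only on $U_t$ and the $S$-record of the older nodes. Let $\omega,\omega'$ be possible runs of the nodes older than $t$ that have the same $S$-record. Then
$$\Pr(X_t=n,R_t\le S+1\mid\omega)=\Pr(X_t=n,R_t\le S+1\mid\omega')\le\pi_n(t;\omega').$$
Subtracting from Eq. (5), we obtain

$$\Pr(X_t=n,\ R_t>S+1\mid\omega)\ge\pi_n(t;\omega)-\pi_n(t;\omega'). \tag{8}$$

In particular, for every $S$-plausible $x'$,

$$\Pr(X_t=n,\ R_t>S+1\mid\mathcal F_{t-1})\ge\pi_n(t;X)-\pi_n(t;x'). \tag{9}$$

This holds pointwise, so $x'$ may be chosen with knowledge of the entire actual run, and separately for each $n$.

**Lemma 5.** Let $x$ differ from $X$ only at $(S+1)$-silent nodes $t\ge u$. Suppose that for every $(S+1)$-silent $t\ge u$ there is an $S$-plausible $x'$ with $\pi_{x_t}(t;x')<\pi_{x_t}(t;x)$. Then $x$ is $(S+1)$-plausible.

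*Proof.* We construct the required run one node at a time, copying the actual run before $u$. Suppose a possible run $\omega$ has been constructed before $t$, with the required parents and $(S+1)$-record.

If $R_t\le S+1$ in the actual run, append the actual announcement of $t$. Its conditional probability depends only on the $S$-record, so it is still positive.

Otherwise, apply Eq. (8) to $\omega$ and the initial segment of a run realizing $x'$. It shows that some announcement of $x_t$ after round $S+1$ has positive conditional probability. Append that announcement. ∎

### B. Convex kernels

Here $\alpha<0$ or $\alpha>1$, so $F$ is strictly convex. Call $u$ *open at level $S$* if every history that differs from $X$ only at $S$-silent nodes $t\ge u$ is $S$-plausible. Every $u$ is open at level $0$.

**Lemma 6.** Suppose $u$ is open at level $S$, and $[u,u')$ contains two $S$-silent nodes with distinct parents $y,y'<u$. Then $u'$ is open at level $S+1$.

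*Proof.* Let $x$ differ from $X$ only at $(S+1)$-silent nodes from $u'$ onward. Fix $t\ge u'$ and put $n=x_t$. The two given nodes keep their parents in $x$. Moving either of them between $y$ and $y'$ gives an $S$-plausible history $x'$.

If $n\notin\{y,y'\}$, move a link from the parent of smaller degree at time $t$ to the other parent, breaking a tie arbitrarily. Strict convexity shows that $Z(t)$ increases.

If $n=y$, move a link from $y$ to $y'$ when $\alpha>1$, and from $y'$ to $y$ when $\alpha<0$. The weight of $y$ decreases and that of $y'$ increases. The case $n=y'$ is symmetric.

In every case $\pi_n(t)$ strictly decreases, so Lemma 5 applies. ∎

We also need a quantitative estimate. Suppose $F(k_n)\le Z/2$, and a move lowers $F(k_n)$ by at least $\Delta$ without lowering any other weight. Then $\pi_n$ falls by at least

$$\Delta\,\frac{Z-F(k_n)}{Z^2}\ge\frac\Delta{2Z}. \tag{10}$$

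*Proof of Theorem 1(a).* Put $u_0=\lceil N/2\rceil$. Let $u_{S+1}$ be the least number such that $[u_S,u_{S+1})$ contains two $S$-silent nodes with distinct parents older than $u_0$. By Lemma 6, $u_S$ is open at level $S$ as long as it is defined.

Let $s$ be one of these two nodes, and take $t\ge u_{S+1}$. At most $N/8$ nodes have degree above $8$. For large $N$ there are thus at least $N/4+1$ nodes $n<u_0$ with $n\ne X_s$ and $k_n(t)\le8$.

Moving $s$ to such an $n$ gives an $S$-plausible history. It lowers the weight of $n$ by at least $\Delta=F(8)-F(9)$ and lowers no other weight. Since $2^\alpha t\le Z(t)\le N$, Eqs. (9) and (10) show that $t$ is $(S+1)$-silent with parent $n$ with conditional probability at least $\Delta/(2N)$. At level $0$ the same bound follows directly from Eq. (1).

Each successive node therefore has conditional probability at least $\Delta/8$ of being the next node sought. Hence $u_S-u_0$ is stochastically dominated by a sum of $2S$ independent geometric variables of mean $8/\Delta$. The law of large numbers gives $T\ge\Delta N/40$ w.h.p. ∎

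*Proof of the lower bound in Theorem 1(d).* Let $K=\lceil1/(\alpha-1)\rceil-1$, and assume $K\ge1$. Divide $(N/2,N]$ into consecutive intervals $J_0,\dots,J_{K-1}$ of nearly equal length. Let $V_{-1}$ be the set of nodes below $N/2$. Let $V_S$ consist of the members of $V_{S-1}$ that have an $S$-silent child in $J_S$.

We claim that w.h.p., for all $S<K$, the first node of $J_S$ is open at level $S$ and
$$|V_S|=\Omega\big(N^{1-(S+1)(\alpha-1)}\big).$$
These exponents are positive, so Lemma 6 carries openness from one level to the next.

For the size, take $t\in J_{S+1}$ and $n\in V_S$. Moving the relevant child of $n$ to another member of $V_S$ lowers $F(k_n)$ by at least $1$. We have $Z\le2N^\alpha$, and at most one node has weight above $Z/2$. For every other $n\in V_S$, Eqs. (9) and (10) show that $t$ is $(S+1)$-silent with parent $n$ with conditional probability at least $1/(4N^\alpha)$. For $S=-1$ this follows from Eq. (1).

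Consequently $|V_{S+1}|$ dominates the smaller of $|V_S|/2$ and a binomial variable with $|J_{S+1}|$ trials and success probability $|V_S|/(16N^\alpha)$. This proves the claim. Since $V_{K-1}$ is nonempty, $T\ge K$. ∎

### C. A moving front

For $0<\alpha\le1$ we show that a population of silent nodes survives ahead of a deterministic front. We first choose the front and the population targets.

Put $v=\min(1,1/(ep))$ and $\gamma=\ln(epv)\le0$, so that $A(p)=1/(v-\gamma)$. Fix $0<A'<A(p)$. Choose a small $\eta>0$ such that $a=1-vA'-\eta$ satisfies

$$a-2\eta\ge A'(3\eta-\gamma). \tag{11}$$

This is possible because $(v-\gamma)A'<1$.

By Stirling's formula, we can fix integers $L,m\ge2$ with $\binom{Lm}m\ge(Le^{1-2\eta})^m$. Set $\ell=Lm$, $h=v/L$ and $\theta=phe^{-\eta}$. Then

$$\theta^m\binom\ell m\ge e^{(\gamma-3\eta)m}. \tag{12}$$

For $j\ge0$, let the block $B_j$ consist of the nodes in $[N^ae^{jh},N^ae^{(j+1)h})$. We discard all nodes after the last complete block, since they do not affect older nodes. There are $O(\log N)$ blocks, and $\sum_{t\in B_j}1/t=h+o(1)$ uniformly in $j$.

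We consider levels $S\le S_*=m\lfloor A'\ln N/m\rfloor$. Writing $S=rm+i$ with $0\le i<m$, define the front $j_S=r\ell+i$. It is strictly increasing in $S$. The block $B_{j_{S_*}}$ exists, because it ends before $N^{1-\eta}e^h$.

For $j\ge j_S$, define the target

$$Y_S(j)=M_r\,\theta^i\binom di,\qquad M_r=N^{a-\eta}e^{(\gamma-3\eta)mr},\qquad d=\min(j-r\ell,\ell).$$

By Eq. (11), all targets are $\Omega(N^\eta)$ and $O(N^{a-\eta})$.

For $j\ge j_{S+1}$, let $W_S(j)$ be the sum of $Y_S(j')$ over the window $\max(j-\ell,j_S)\le j'<j$. The window contains the blocks $j-d+d'$ for $i\le d'<d$, whose targets are at least $M_r\theta^i\binom{d'}i$. Thus $W_S(j)\ge M_r\theta^i\binom d{i+1}$. Using Eq. (12) when $i+1=m$, we obtain

$$\theta\,W_S(j)\ge Y_{S+1}(j). \tag{13}$$

We next pass from probabilities to counts. Suppose adapted indicators have sum $H$, and their conditional probabilities have sum $\Lambda$. The usual exponential supermartingale gives, for deterministic $\lambda$,

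$$\Pr\big(\Lambda\ge\lambda,\ H\le(1-\zeta)\lambda\big)\le e^{-\zeta^2\lambda/2}.$$

Apply this to every level $S$ and block $j\ge j_S$, for each of the following kinds of node:

- $S$-silent nodes;
- $S$-silent nodes that are not the first child of their parent;
- $S$-silent nodes whose parent has a specified parity.

There are $O(\log^2N)$ cases, and the targets are $\Omega(N^\eta)$. Hence w.h.p., in every case,

$$\Lambda\ge e^{\eta/2}Y_S(j)\ \Rightarrow\ H\ge e^{\eta/4}Y_S(j),\qquad\Lambda\ge\tfrac12Y_S(j)\ \Rightarrow\ H\ge\tfrac13Y_S(j). \tag{14}$$

It remains to prove that the targets are met up to level $S_*$. This gives $T>S_*$ w.h.p., which is the lower bound in Theorem 1(c).

### D. Sublinear kernels

Let $0<\alpha<1$ and $b=\lfloor N^{a-\eta/2}\rfloor$. We need a supply of old leaves. W.h.p.,

$$\text{for all }j\text{ and all }t\in B_j\cup\dots\cup B_{j+\ell},\text{ at least }2b\text{ nodes older than }B_j\text{ are leaves at time }t. \tag{15}$$

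Indeed, by Eq. (3) there are at least $N^a/2$ leaves when $B_j$ begins. Since $Z(t)\ge t$, the number of members of a set of $Q$ leaves that gain a child between times $t$ and $3t/2$ is dominated by a binomial variable of mean at most $Q/2$. At least $Q/4$ of them therefore survive, except with probability $e^{-\Omega(Q)}$. A bounded number of repetitions and a union bound give Eq. (15).

We now work on the event where Eqs. (14) and (15) hold and where, for all $t\ge N^a$, we have $Z(t)=(\mu+o(1))t$ and $N_1(t)\le Z(t)/2$. This event holds w.h.p., and the rest of the argument is deterministic.

We prove by induction that there is a set $E_S$ of $O(S\log N)$ protected nodes with the following properties. Call a node *$S$-free* if it is $S$-silent, lies outside $E_S$, and belongs to a block $j\ge j_S$.

**(i)** Every history obtained from $X$ by moving at most $b-S$ of the $S$-free nodes is $S$-plausible.

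**(ii)** Every block $j\ge j_S$ contains at least $Y_S(j)$ nodes that are $S$-free, and at least one $S$-free node that is not a first child.

For $S=0$, take $E_0=\emptyset$. Each block has $\Omega(N^a)$ nodes, and each of these chooses a nonleaf with conditional probability at least $1/2$. Both properties follow.

Suppose they hold at level $S$. In each block $j\ge j_S$, choose an $S$-free node $s_j$ that has an older sibling. Form $E_{S+1}$ by adding every $s_j$ and one older sibling of each to $E_S$.

*Property (i) at level $S+1$.* Let $x$ be obtained by moving at most $b-S-1$ of the $(S+1)$-free nodes. Take $t\in B_j$ with $j\ge j_{S+1}$.

The node $s_{j-1}$ and its protected sibling have not moved, so their parent has degree $k\ge3$ in $x$ at time $t$. By Eq. (15), some node other than $x_t$ and older than $B_{j-1}$ is still a leaf in $x$ at time $t$. Move $s_{j-1}$ to this leaf, and call the result $x'$. It is $S$-plausible by (i) at level $S$.

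The weight of $x_t$ does not increase. The total weight increases by $c-[F(k)-F(k-1)]$, which is positive by strict concavity. So $\pi_{x_t}(t;x')<\pi_{x_t}(t;x)$, and Lemma 5 shows that $x$ is $(S+1)$-plausible.

*Property (ii) at level $S+1$.* Take $t\in B_j$ with $j\ge j_{S+1}$. From each block $j'$ in the window of $j$, select $\lceil Y_S(j')\rceil$ nodes that are $S$-free. Their total number $g$ satisfies $W_S(j)\le g=O(N^{a-\eta})$, so $g\le b-S$.

Delete the links of the selected nodes. Let $k_n^-$ be the resulting degrees at time $t$, and put $Z^*=cg+\sum_nF(k_n^-)$. Then $Z\le Z^*\le Z+cg$.

For any given $n$, Eq. (15) lets us reattach the selected nodes to distinct leaves that differ from $n$ and are older than the window. The resulting history is $S$-plausible and has total weight exactly $Z^*$. Equation (9) gives

$$\Pr(X_t=n,\ R_t>S+1\mid\mathcal F_{t-1})\ge\frac{F(k_n)}Z-\frac{F(k_n^-)}{Z^*}. \tag{16}$$

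The right side sums over $n$ to

$$\frac{cg}{Z^*}\ge(p-o(1))\frac{W_S(j)}t.$$

The leaves of $X$ contribute $(N_1/Z)(Z^*-Z)/Z^*$ to this sum, which is at most half of it.

Now sum over $t\in B_j$ and use Eq. (13). The conditional probabilities of being $(S+1)$-silent total at least $(e^\eta-o(1))Y_{S+1}(j)$. Those of being $(S+1)$-silent and not a first child total at least half this bound. Equation (14) gives (ii), since removing the $O(\log^2N)$ protected nodes has a negligible effect. This completes the induction.

### E. The linear kernel

At $\alpha=1$ the normalization is fixed, so we instead maintain two competing destinations. On the event (14), we prove the following for each parity $\sigma$.

**(i′)** There is a node $z_S^\sigma$ of parity $\sigma$, older than $B_{j_S}$, with the following property. The history $x^{S,\sigma}$, obtained by moving all $S$-silent nodes in blocks $j\ge j_S$ to $z_S^\sigma$, is $S$-plausible.

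**(ii′)** Every block $j\ge j_S$ contains at least $Y_S(j)$ nodes that are $S$-silent and have a parent of parity $\sigma$.

At level $0$, use nodes $0$ and $1$ as destinations. Each parity is chosen with conditional probability at least $1/5$, so (ii′) holds as well.

For the inductive step, let $\bar\sigma$ be the opposite parity. Choose an $S$-silent node $s\in B_{j_S}$ whose parent $z$ has parity $\sigma$, and set $z_{S+1}^\sigma=z$. Every child of $z$ in $x^{S,\bar\sigma}$ is also a child of $z$ in $x^{S+1,\sigma}$, and $s$ is an additional child in the latter. Therefore

$$\pi_z(t;x^{S,\bar\sigma})<\pi_z(t;x^{S+1,\sigma})\qquad\text{for all }t>s.$$

Lemma 5 gives (i′) at level $S+1$.

Next apply Eq. (9) with $x'=x^{S,\bar\sigma}$, and sum over $n$ of parity $\sigma$. For $t\in B_j$ with $j\ge j_{S+1}$, the conditional probability of being $(S+1)$-silent with a parent of parity $\sigma$ is at least

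$$\frac{W_S(j)}{2t-1}\ge\frac{p\,W_S(j)}t.$$

Equations (13) and (14) give (ii′) at level $S+1$. This completes the proof of Theorem 1. ∎

## VII. Location of the Second Transition

We now prove Proposition 2. For $0<\alpha<1$, the terms in Eq. (2) decay as a stretched exponential, locally uniformly in $\alpha$ and $\mu$. The implicit function theorem therefore shows that $\mu$ is smooth, with

$$\frac{d\ln\mu}{d\alpha}=\frac{\sum_jw_j\ln j}{\sum_jw_j},\qquad w_j=\frac\mu{\mu+F(j)}\sum_{k\ge j}P_k.$$

Let $K$ have distribution $(P_k)$. Summing the identity $\mu P_k=F(k)(P_{k-1}-P_k)$ over $k>j$ gives

$$\frac{P_j}{w_j}=1-\frac1\mu\,\mathbf E\big[F(K+1)-F(K)\mid K\ge j\big].$$

By concavity the right side is nondecreasing in $j$. So $w_j/P_j$ is nonincreasing, and $d\ln\mu/d\alpha\le\mathbf E\ln K$.

Compare $P_k$ with the distribution
$$Q_k=\prod_{j\le k}\frac j{j+2}=\frac2{(k+1)(k+2)},\qquad k\ge1.$$
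The ratio $P_k/Q_k$ starts from $1$ at $k=0$ and increases at step $k$ exactly when $\mu k^{1-\alpha}<2$. Hence $P_k-Q_k$ changes sign once, from positive to negative, and $Q$ stochastically dominates $P$. It follows that

$$\frac{d\ln\mu}{d\alpha}\le\sum_{j\ge1}\frac2{j+2}\ln\Big(1+\frac1j\Big)\le\frac23\ln2+\frac56<2\ln2\le\frac{d\ln c}{d\alpha}.$$

Thus $p=c/\mu$ is strictly increasing. Finally, $1<\mu\le2$ shows that $p<1/e$ near $\alpha=0$ and $p>1/e$ near $\alpha=1$. ∎

## VIII. Discussion

We have determined the order of the number of rounds needed to grow a preferential attachment tree by exact, irrevocable choices, for every real exponent. For $0<\alpha\le1$ we have also found the leading constant and shown that the ghost algorithm attains it.

The transition at $\alpha_*$ has a simple interpretation. Each round initially multiplies the number of undecided nodes by about $p$, which suggests $\ln N/\ln(1/p)$ rounds. A typical chain counted by this estimate uses one unit of $\ln t$ per round. When $p>1/e$, the network is too young to contain such chains. The longest chains must then be compressed into the available history, and the coefficient becomes $ep$. Correspondingly, the front in Sec. VI starts near $N^{1-A(p)}$ below $\alpha_*$, and at an arbitrarily small power of $N$ above it.

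The restrictions in our model matter. At $\alpha=1$, the pointer-jumping algorithm of Ref. [4] takes $O(\log\log N)$ steps. Theorem 1 shows that it owes this advantage to information passed on by nodes that do not yet know their parents. For $\alpha<0$, Theorem 1 and Proposition 3 show that the freedom to revise a choice gives an exponential speedup.

Our lower bounds use exactness, because they rely on alternative histories that may be very improbable. We do not know whether the coefficient $A(p)$ remains optimal when a small sampling error is allowed.
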